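# ALGEBRAIC DEGREE, HOROCYCLES AND EXACT APPROXIMATION ORDERS ON HYPERBOLIC AND SYMMETRIC SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the approximation power of horocycle neurons whose directions lie in an arbitrary subset $\Omega$ of the boundary. On every symmetric space of noncompact type, and for every continuous nonpolynomial activation, the worst-case error for functions of smoothness $s$ has exact order $d(\Omega)^{-s}$. Here $d(\Omega)$ is the least degree of a nonzero polynomial function on the boundary that vanishes on $\Omega$. As a corollary, we obtain a necessary and sufficient condition for universal approximation. For noninteger $s$, one target function attains the lower bound for all $\Omega$ at once.

## 1 INTRODUCTION

Hierarchical data are often embedded in hyperbolic space (Nickel & Kiela, 2017). This has led to network layers adapted to hyperbolic geometry (Ganea et al., 2018) and to more general symmetric spaces, such as spaces of positive definite matrices (Nguyen et al., 2026).

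Let $\mathbf H^n$ be the Poincaré ball, and put $\langle x,\omega\rangle=\log\frac{1-|x|^2}{|x-\omega|^2}$ for $\omega\in S^{n-1}$. Wang (2021), who writes $2\langle x,\omega\rangle_H$ for this quantity, introduced the horocycle neuron

$$x\mapsto\rho(\lambda\cdot\langle x,\omega\rangle+b).\tag{1}$$

We call $\omega$ its direction. The main theorem of that paper says that these neurons span a dense subspace of $L^p$ on compact sets, for $p<\infty$, when $\rho$ is a continuous sigmoid, ReLU, ELU or Softplus. Sonoda et al. (2022) obtained uniform approximation on compact subsets of any symmetric space of noncompact type. Both are density theorems, and both use the whole boundary.

This article answers two further questions: which sets of directions suffice, and how large is the error when a set does not suffice? A single number $d(\Omega)$ settles both (Theorem 2, Corollary 1). The constants in our two-sided estimate do not depend on the cardinality, spacing or regularity of $\Omega$. The same method gives the optimal order in the number of neurons, in every rank (Theorem 3). On $\mathbf H^n$ we also find how the upper bound for Lipschitz functions grows with the radius of the domain (Proposition 2).

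## 2 RELATED WORK

**Universal approximation** In $\mathbf R^n$, a continuous activation is universal exactly when it is not a polynomial (Leshno et al., 1993). A set of directions is universal exactly when no nonzero homogeneous polynomial $P$ vanishes on it (Vostrecov & Kreines, 1961; Lin & Pinkus, 1993). Kroó (1997) studies variable direction sets and rates. These results are the models for Theorem 2 and Corollary 1. The Euclidean obstruction is the test function $P(\partial)\varphi$. This formula has no direct analog here, since multiplication by a function of $\omega$ does not preserve the range of Helgason's Fourier transform.

**Approximation rates** For $N$ Euclidean ridge functions the optimal order is $N^{-s/(n-1)}$; see Maiorov (1999) for $L^2$ and Geuchen et al. (2024) for $L^p$. From these works we take the idea of combining sums of bumps with a count of polynomial sign patterns. Their arguments use orthogonal polynomials on the Euclidean ball, which we replace by Lemma 2. The special activation in Theorem 3 is a device of Maiorov & Pinkus (1999).

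**Geometric deep learning** The closest works are Wang (2021) and Sonoda et al. (2022). Like the former, we argue by duality. Like the latter, we use Helgason's inversion formula. Kratsios & Papon (2022) give quantitative results for a different architecture, in which Euclidean networks are composed with charts.

## 3 HYPERBOLIC AND SYMMETRIC SPACES

The facts in this section are in Helgason (2000; 2008). A reader interested only in $\mathbf H^n$ may take $G=SO_0(n,1)$, $K=SO(n)$, $\mathfrak a=\mathbf R$ and $B=S^{n-1}$.

**Symmetric spaces** Let $X=G/K$ be of noncompact type, with origin $o$ and a multiple of the Killing metric. We fix a realization of $G$ as a connected closed semisimple matrix group that is stable under transposition, with $K$ its subgroup of orthogonal matrices. Let $\mathfrak p$ be the space of symmetric matrices in its Lie algebra, and let $\mathfrak a\subset\mathfrak p$ be maximal abelian. Put $n=\dim\mathfrak p$ and $r=\dim\mathfrak a$. Every element of $\mathfrak p$ has the form $k\zeta k^T$ with $k\in K$ and $\zeta\in\mathfrak a$. The map $y\mapsto e^yo$ gives global analytic *normal coordinates* $\mathfrak p\cong\mathbf R^n$ on $X$.

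**Horocycles** Let $G=K\exp(\mathfrak a)\mathsf N$ be an Iwasawa decomposition and $M$ the centralizer of $\mathfrak a$ in $K$. The boundary $B=K/M$ is compact and connected, of dimension $n-r$. The analytic function $\langle\cdot,\cdot\rangle:X\times B\to\mathfrak a$ is defined by $k^{-1}x\in\mathsf N\exp(\langle x,kM\rangle)o$. For $\zeta\in\mathfrak a$, the gradient of $\zeta\cdot\langle\cdot,kM\rangle$ at $o$ is $k\zeta k^T$. With $\beta\in\mathfrak a$ the half-sum of the positive roots, we have for $g\in G$ and smooth $F$ on $\mathfrak a$

$$\langle gx,\omega\rangle=\langle x,g^{-1}\omega\rangle+\langle go,\omega\rangle,\tag{2}$$

$$\Delta\,[F(\langle\cdot,\omega\rangle)]=(\Delta_{\mathfrak a}F-2\beta\cdot\nabla F)(\langle\cdot,\omega\rangle).\tag{3}$$

Formula (1), with $\lambda\in\mathfrak a$, $\omega\in B$ and $b\in\mathbf R$, defines a neuron on $X$.

**Fourier transform** For $f\in C_c^\infty(X)$ put $\hat f(\lambda,\omega)=\int f(x)e^{(\beta-i\lambda)\cdot\langle x,\omega\rangle}dVol(x)$. We use the following theorem (Helgason, 2008, Ch. III, §1; 2000, Ch. IV, §7).

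**Theorem 1** (Helgason; Gangolli)**.** *(a) There is a density $0\le\varpi(\lambda)\le C(1+|\lambda|)^{n-r}$ such that, for all $f\in C_c^\infty(X)$,*

$$f(x)=\int_{\mathfrak a\times B}\hat f(\lambda,\omega)\,e^{(\beta+i\lambda)\cdot\langle x,\omega\rangle}\varpi(\lambda)\,d\lambda\,d\omega.\tag{4}$$

*(b) The Euclidean Fourier transform of a smooth radial function on $\mathfrak a$ supported in $\{|H|\le R_0\}$ equals $\hat\phi$ for a smooth $K$-invariant $\phi$ supported in the closed ball of radius $R_0$ about $o$.*

## 4 LEARNING ARCHITECTURES AND POLYNOMIALS ON THE BOUNDARY

### 4.1 The degree of a set of directions

Let $\mathcal Q_j$ be the space of functions $Q$ on $B$ such that $Q(kM)$ is a real polynomial of degree at most $j$ in the entries of $k$. For $\mathbf H^n$, these are the restrictions to $S^{n-1}$ of ordinary polynomials of degree at most $j$ (A.2). For nonempty $\Omega\subset B$, define

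$$d(\Omega)=\min\{j:\text{ some nonzero }Q\in\mathcal Q_j\text{ vanishes on }\Omega\}\in\{1,2,\dots,\infty\}.$$

Thus $d(\Omega)=\infty$ means that $\Omega$ is Zariski dense.

Let $\mathcal S_j$ be the space of polynomials of degree at most $j$ in $\zeta\in\mathfrak a$ with coefficients in $\mathcal Q_j$. Let $\mathcal S_j^0$ consist of those that are homogeneous of degree $j$ in $\zeta$. For $j\ge1$ we have (A.2)

$$\dim\mathcal S_j\le Cj^n,\qquad cj^{n-1}\le\dim\mathcal S_j^0\le Cj^{n-1}.\tag{5}$$

### 4.2 Horocycle networks

**Prescribed directions** Let $\mathcal N_\rho(\Omega)$ be the span of the neurons (1) with $\omega\in\Omega$. Let $\mathcal R(\Omega)$ be the span of the functions $g(\langle\cdot,\omega\rangle)$ with $g\in C(\mathfrak a)$ and $\omega\in\Omega$. If $\rho$ is continuous and not a polynomial, the theorem of Leshno et al. on $\mathfrak a$ shows that these spaces have the same closure under locally uniform convergence.

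The same closure arises from the neurons of Sonoda et al. (2022), which carry an extra factor $e^{\beta\cdot\langle x,\omega\rangle}$. It also arises from Wang's Poisson neurons $\rho(\lambda e^{\langle x,\omega\rangle}+b)$ on $\mathbf H^n$. Theorem 2 therefore covers both models.

**Prescribed width** Let $\mathcal M_N$ be the set of all sums $\sum_{i=1}^Ng_i(\lambda_i\cdot\langle x,\omega_i\rangle)$ with $g_i\in C(\mathbf R)$, $\lambda_i\in\mathfrak a$ and $\omega_i\in B$.

**Algebraic sets of weights** For $0\ne P\in\mathcal S_d^0$, let $\mathcal V(P)$ be the span of the functions $g(\lambda\cdot\langle x,\omega\rangle)$ with $g\in C(\mathbf R)$ and $P(\lambda,\omega)=0$.

## 5 REPRESENTATIONAL POWER

Let $U$ be the closed ball of radius $R>0$ about $o$. Any point of $X$ can serve as the origin. Write $s=a+\alpha$ with an integer $a\ge0$ and $0<\alpha\le1$, and let $C^s$ be the Hölder space $C^{a,\alpha}(U)$ in normal coordinates. With $\operatorname{dist}_p$ the distance in $L^p(U,dVol)$, put

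$$E_{s,p}(\mathcal F)=\sup_{\|f\|_{C^s}\le1}\operatorname{dist}_p(f,\mathcal F).$$

**Theorem 2.** *There are $c,C>0$, depending only on $X$, $R$ and $s$, such that for every nonempty $\Omega\subset B$, every continuous nonpolynomial $\rho$ and every $1\le p\le\infty$,*

$$c\,d(\Omega)^{-s}\le E_{s,p}(\mathcal N_\rho(\Omega))\le C\,d(\Omega)^{-s},\tag{6}$$

*where $\infty^{-s}=0$. If $s$ is not an integer, there is one function $f_*$ with $\|f_*\|_{C^s}\le1$ such that $\operatorname{dist}_p(f_*,\mathcal N_\rho(\Omega))\ge c\,d(\Omega)^{-s}$ for all such $\Omega$, $\rho$ and $p$.*

For the upper bound, we show in A.3 that $\mathcal R(\Omega)$ contains every polynomial of degree less than $d(\Omega)/2$ in a suitable global chart. The lower bound rests on the next statement.

**Proposition 1.** *For each $d\ge1$ there is $f_d$ with $\|f_d\|_{C^s}\le1$ such that $\operatorname{dist}_1(f_d,\mathcal V(P))\ge cd^{-s}$ for all nonzero $P\in\mathcal S_d^0$. If $s$ is not an integer, one can take $f_d=f_*$ independent of $d$.*

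Indeed, let $d=d(\Omega)<\infty$, and let $0\neq Q\in\mathcal Q_d$ vanish on $\Omega$. Then $\mathcal N_\rho(\Omega)\subset\mathcal V(\zeta_1^dQ)$, where $\zeta_1$ is a coordinate on $\mathfrak a$. Hölder's inequality passes from $L^1$ to $L^p$.

The proof of Proposition 1 occupies A.4–A.7 and runs as follows. We construct a space of test functions, of dimension about $m^n$, that obey a Bernstein inequality at scale $1/m$. Their transforms are polynomials times a common factor. When $m$ is a large multiple of $d$, divisibility by $P$ leaves a subspace of at least half the dimension, and this subspace annihilates $\mathcal V(P)$. A random sum of bumps correlates with all these subspaces at once, because $P$ has only about $d^{n-1}$ coefficients.

**Corollary 1.** *For continuous $\rho$ and nonempty $\Omega\subset B$, the following are equivalent.*

1. *$\mathcal N_\rho(\Omega)$ is dense in $C(S)$ for every compact $S\subset X$.*
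2. *$\mathcal N_\rho(\Omega)$ is dense in $L^1(U)$ for some radius $R>0$.*
3. *$\rho$ is not a polynomial and $d(\Omega)=\infty$.*

*Proof.* Clearly 1 implies 2, and (6) shows that 3 implies 1. If $\rho$ is a polynomial of degree $j$, then $\Delta^{j+1}$ kills every neuron by (3). All networks are then orthogonal to $\Delta^{j+1}\varphi$ for every smooth $\varphi$ supported inside $U$, so 2 fails. If $\rho$ is not a polynomial and $d(\Omega)<\infty$, then 2 fails by (6). □

Wang's theorem follows by taking $X=\mathbf H^n$ and $\Omega=S^{n-1}$. Proposition 1 also applies when the weights and activations are chosen after the target. In A.8 we prove

**Theorem 3.** *For all $N\ge1$ and $1\le p\le\infty$,*

$$cN^{-s/(n-1)}\le E_{s,p}(\mathcal M_N)\le CN^{-s/(n-1)}.$$

*For noninteger $s$, the function $f_*$ satisfies the lower bound for every $N$. The upper bound is attained by linear combinations of $N$ neurons (1) with one fixed smooth sigmoidal activation.*

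## 6 EXAMPLES

### 6.1 Small sets of directions

On $\mathbf H^2$, a set of $N$ directions has $d(\Omega)=\lceil N/2\rceil$. Its error has order $N^{-s}$ wherever the directions are placed, and the universal sets are exactly the infinite ones.

On $\mathbf H^3$, a whole circle of directions has $d(\Omega)=1$. In contrast, the sequence with stereographic coordinates $(1/j,e^{1/j})$, $j\ge1$, is universal. A polynomial in two variables that vanishes on this sequence vanishes on the graph of the exponential function, and hence is zero.

### 6.2 Large hyperbolic balls

Let $e(\Omega,R)$ be the supremum of $\operatorname{dist}_\infty(f,\mathcal N_\rho(\Omega))$ over all $f$ on $U\subset\mathbf H^n$ that are 1-Lipschitz in the metric of curvature $-1$. In A.9 we prove

**Proposition 2.** *Let $\rho$ be continuous and not a polynomial. Then $e(\Omega,R)\le C_n\sinh(R)/d(\Omega)$, where $C_n$ depends only on $n$. For each $d\ge1$ there is a set $\Omega_d$ with $d(\Omega_d)=d$ and $e(\Omega_d,R)\ge\sinh^{-1}(\sinh(R)/d)$ for all $R$.*

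The two bounds have the same order when $d\ge\sinh R$.

## 7 CONCLUSION

The degree $d(\Omega)$ decides whether horocycle networks with directions in $\Omega$ are universal, and it gives their exact approximation order when they are not. We place no restriction on the size of the weights. Two questions remain open here: the corresponding orders for bounded weights, and whether the factor $\sinh R$ is necessary for every $\Omega$.

## REFERENCES

O.-E. Ganea, G. Bécigneul, and T. Hofmann. Hyperbolic neural networks. *NeurIPS*, 2018.

P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

S. Helgason. *Groups and Geometric Analysis*. AMS, 2000.

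S. Helgason. *Geometric Analysis on Symmetric Spaces*, 2nd ed. AMS, 2008.

A. Kratsios and L. Papon. Universal approximation theorems for differentiable geometric deep learning. *JMLR*, 23, 2022.

A. Kroó. On approximation by ridge functions. *Constr. Approx.*, 13, 1997.

M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

V. Ya. Lin and A. Pinkus. Fundamentality of ridge functions. *J. Approx. Theory*, 75, 1993.

V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 99, 1999.

V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25, 1999.

X. S. Nguyen, S. Yang, and A. Histace. Neural networks on symmetric spaces of noncompact type. arXiv:2601.01097, 2026.

M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.

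S. Sonoda, I. Ishikawa, and M. Ikeda. Fully-connected network on noncompact symmetric space and ridgelet transform based on Helgason-Fourier analysis. *ICML*, 2022.

B. A. Vostrecov and M. A. Kreines. Approximation of continuous functions by superpositions of plane waves. *Dokl. Akad. Nauk SSSR*, 140, 1961.

Wang. Laplacian eigenspaces, horocycles and neuron models on hyperbolic spaces. 2021. Circulated anonymously; the attribution follows Sonoda et al. (2022).

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 133, 1968.

## A APPENDIX

### A.1 Notations and classical tools

Positive constants $c,C$ may change from line to line. They depend only on $X$ with its fixed realization, on $R$ and on $s$. We use four classical results.

- **Jackson's theorem.** A $C^s$ function $f$ on a fixed Euclidean cube or ball is uniformly within $C(m+1)^{-s}\|f\|_{C^s}$ of a polynomial of total degree at most $m$.
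- **Bernstein's estimates.** A trigonometric sum $F$ with frequencies in $[-j,j]$ satisfies $\|F'\|_\infty\le j\|F\|_\infty$. A polynomial of degree at most $m$ that is bounded by 1 on a fixed real ball is bounded by $C^m(1+|z|)^m$ at every complex point $z$. A function that is holomorphic and bounded by 1 on a fixed complex neighborhood of a cube differs on the cube by at most $Ce^{-cJ}$ from its tensor Chebyshev interpolant with $J$ nodes per variable.
- **Kolmogorov's inequality.** On $\mathbf R$, one has $\|F'\|_\infty\le\frac\pi2\|F\|_\infty^{1-1/m}\|F^{(m)}\|_\infty^{1/m}$.
- **Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). A list of $Z$ real polynomials in $\nu$ variables, of degree at most $\delta$ with $\delta\ge1$, takes at most $(8e\delta Z)^\nu$ sign vectors in $\{-1,0,1\}^Z$.

### A.2 Proof of (5)

It suffices to show that $cj^{n-r}\le\dim\mathcal Q_j\le Cj^{n-r}$.

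Let $Q\in\mathcal Q_j$, and let $Y$ be in the Lie algebra of $K$. Then $t\mapsto Q(e^{tY}\omega)$ is a trigonometric sum with frequencies at most $j\|Y\|$ in absolute value. Hence $Q$ has Lipschitz constant at most $Cj\|Q\|_\infty$. Restriction to a $c/j$-net of $B$ is therefore injective on $\mathcal Q_j$, which gives the upper bound.

For regular $H\in\mathfrak a$, the map $kM\mapsto kHk^T$ embeds $B$, and its entries lie in $\mathcal Q_2$. Some $n-r$ entries form local coordinates. Their monomials of degree at most $j/2$ are linearly independent, which gives the lower bound.

For $\mathbf H^n$ we have $\omega=ke_1$, so $\mathcal Q_j$ contains the polynomials in $\omega$ of degree at most $j$. Being finite-dimensional and rotation invariant, $\mathcal Q_j$ is a sum of spaces of spherical harmonics. The frequency bound above excludes $\operatorname{Re}(\omega_1+i\omega_2)^l$ for $l>j$, so no higher degree occurs.

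### A.3 Proof of the upper bound in Theorem 2

**Lemma 1.** *Let $\mathcal P$ be a finite-dimensional $G$-invariant space of smooth functions on $X$, and let $j<d(\Omega)$. Suppose that $k\mapsto F(k^{-1}x)$ is a polynomial of degree at most $j$ on $K$ for all $F\in\mathcal P$ and $x\in X$. Then $\mathcal P\subset\mathcal R(\Omega)$.*

*Proof.* Let $\mathcal P_0$ be the space of $\mathsf N$-invariant members of $\mathcal P$. For $F\in\mathcal P_0$ and $\omega=kM$, the translate

$$F_\omega(x):=F(k^{-1}x)=F(\exp(\langle x,\omega\rangle)o)$$

is a function of $\langle x,\omega\rangle$. Let $\mathcal P'$ be the span of all $F_\omega$ with $F\in\mathcal P_0$ and $\omega\in B$. It is $G$-invariant, because $\exp(\mathfrak a)\mathsf N$ preserves $\mathcal P_0$ and $G=K\exp(\mathfrak a)\mathsf N$.

By Weyl's complete reducibility theorem, $\mathcal P'$ has an invariant complement in $\mathcal P$. The Lie algebra of $\mathsf N$ acts nilpotently in every finite-dimensional representation of $G$. By Engel's theorem, a nonzero complement would contain a nonzero member of $\mathcal P_0\subset\mathcal P'$. Thus $\mathcal P'=\mathcal P$.

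Suppose that a linear functional $\ell$ on $\mathcal P$ kills every $F_\omega$ with $\omega\in\Omega$. Since $\ell$ is a finite combination of point evaluations, $\omega\mapsto\ell(F_\omega)$ lies in $\mathcal Q_j$. This function vanishes on $\Omega$, hence on $B$, and so $\ell=0$. Therefore the $F_\omega$ with $\omega\in\Omega$ span $\mathcal P$. □

Put $\iota(go)=gg^T$, so that $\iota(gx)=g\iota(x)g^T$. The polynomials of degree at most $m$ in the entries of $\iota$ satisfy the hypothesis of Lemma 1 whenever $2m<d(\Omega)$.

Let $u(x)$ be the projection of $\iota(x)$ onto $\mathfrak p$ that is orthogonal for the trace inner product. Then $y\mapsto u(e^yo)$ is the gradient of $\frac12\operatorname{tr}e^{2y}$ on $\mathfrak p$. The Hessian of this function in a direction $Y\ne0$ is

$$2\int_0^1\|e^{ty}Ye^{(1-t)y}\|_{\mathrm{HS}}^2\,dt>0.$$

Hence $u$ is a diffeomorphism of $X$ onto an open subset of $\mathfrak p$.

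Extend $f\in C^s$ to a function supported in $2U$, with comparable norm. Apply Jackson's theorem to $f\circ u^{-1}$, extended by zero, on a cube containing $u(U)$. This gives

$$\operatorname{dist}_\infty(f,\mathcal R(\Omega))\le C(m+1)^{-s}\|f\|_{C^s}\qquad\text{whenever }2m<d(\Omega).$$

Take $m=\lfloor(d(\Omega)-1)/2\rfloor$, or let $m\to\infty$ if $d(\Omega)=\infty$. Section 4.2 transfers the estimate to $\mathcal N_\rho(\Omega)$. □

### A.4 Test functions

In A.4–A.8 we work in normal coordinates. Fix a closed cube $I\subset U$ centered at $0$.

**Lemma 2.** *For each $m\ge1$ there are a space $\mathcal T_m$ of real smooth functions supported in $I$, of dimension $\binom{m+n}{n}$, a linear map $\mu\mapsto\sigma_\mu$ from $\mathcal T_m$ to $\mathcal S_{2m}$, and an entire function $\Psi_m$ such that*

$$\int\mu(x)e^{\zeta\cdot\langle x,\omega\rangle}dVol(x)=\sigma_\mu(\zeta,\omega)\Psi_m(\zeta)\qquad(\zeta\in\mathfrak a_{\mathbf C},\ \omega\in B),\tag{7}$$

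$$\|\nabla\mu\|_\infty\le C_0\,m\,\|\mu\|_\infty.\tag{8}$$

*The constant $C_0$ does not depend on $m$.*

*Proof.* **Construction.** Choose a closed ball of radius $R_0$ about $0$ inside $I$. Let $h$ be the Fourier transform of a smooth radial probability density on $\mathfrak a$ supported in $\{|H|\le R_0\}$. Then $h(\lambda/m)^m$ is the transform of another such density. Theorem 1(b) gives a $K$-invariant $\phi$, supported in the chosen ball, with $\hat\phi(\lambda,\omega)=h(\lambda/m)^m$. Since $h$ is real and even, $\phi$ is real.

The function $\Psi_m(\zeta)=\int\phi(x)e^{\zeta\cdot\langle x,\omega\rangle}dVol(x)$ does not depend on $\omega$. Put $\Phi(x,go)=\phi(g^{-1}x)$. By (2),

$$\int\Phi(x,y)e^{\zeta\cdot\langle x,\omega\rangle}dVol(x)=e^{\zeta\cdot\langle y,\omega\rangle}\Psi_m(\zeta).$$

For a real constant-coefficient differential operator $T$ of order at most $m$, define

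$$\mu(x)=T_y\Phi(x,y)\big|_{y=0},\qquad\sigma(\zeta,\omega)=T_y\,e^{\zeta\cdot\langle y,\omega\rangle}\big|_{y=0}.$$

Then $\mu$ is supported in $I$, and (7) holds. The function $\sigma$ is a polynomial of degree at most $m$ in $\zeta$. Since $\langle y,kM\rangle=\langle k^Tyk,eM\rangle$, the chain rule shows that it has degree at most $2m$ in $k$.

If $T\ne0$, the part of $\sigma$ of degree $\operatorname{ord}T$ in $\zeta$ is the principal symbol of $T$ evaluated at $k\zeta k^T$. These points fill $\mathfrak p$, so $\sigma\ne0$, and $\mu\ne0$ by (7). Thus $T\mapsto\mu$ is injective. We let $\mathcal T_m$ be its range and put $\sigma_\mu=\sigma$.

**Proof of (8).** Let $\|\mu\|_\infty=1$. For $\xi\in\mathfrak a$,

$$\hat\mu(m\xi,\omega)=\sigma_\mu(\beta-im\xi,\omega)\,h(\xi)^m,\qquad|\hat\mu(m\xi,\omega)|\le C.$$

We have $h\ge1/2$ on a fixed ball about $0$. The first factor on the right is a polynomial of degree at most $m$ in $\xi$, and it is bounded by $C2^m$ on that ball. It is therefore bounded by $C^m(1+|\xi|)^m$ everywhere. As $|h(\xi)|\le C(1+|\xi|)^{-n-3}$, we obtain

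$$|\hat\mu(m\xi,\omega)|\le C^m(1+|\xi|)^{-(n+2)m}.\tag{9}$$

By compactness, $\langle\cdot,\omega\rangle$ extends holomorphically to a fixed complex neighborhood of $I$, with a derivative bound that is uniform in $\omega$. Let $x\in I$, and let $Y$ be a unit vector. For complex $t$ with $|t|\le c/(1+|\xi|)$, the wave $e^{(\beta+im\xi)\cdot\langle x+tY,\omega\rangle}$ is bounded by $C^m$. Cauchy's estimate gives

$$\big|\partial_Y^m e^{(\beta+im\xi)\cdot\langle x,\omega\rangle}\big|\le(Cm)^m(1+|\xi|)^m.$$

Differentiating (4) and using (9), we find

$$|\partial_Y^m\mu(x)|\le(Cm)^m\,m^n\int_{\mathfrak a}(1+|\xi|)^{-(n+1)m+n-r}\,d\xi\le(C'm)^m.$$

This derivative vanishes outside $I$. Kolmogorov's inequality on each line parallel to $Y$ now gives (8). □

### A.5 Annihilators

**Lemma 3.** *There is a positive integer $A$ with the following property. For $d\ge1$ and $m=Ad$, there is $j\in[2m,4m-d]$ such that, for every nonzero $P\in\mathcal S_d^0$, the space*

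$$\mathcal K(P)=\{\mu\in\mathcal T_m:\sigma_\mu\in P\,\mathcal S_j\}$$

*has dimension at least $D:=\lceil\frac12\dim\mathcal T_m\rceil$ and is orthogonal to $\mathcal V(P)$ with respect to $dVol$.*

*Proof.* Consider the $2A$ differences $\dim\mathcal S_{j+d}-\dim\mathcal S_j$ for $j=2m,2m+d,\dots,4m-d$. By (5), their sum is at most $Cm^n$. If $A$ is a large enough constant, one of them is at most $m^n/(2\,n!)\le\frac12\dim\mathcal T_m$. Fix that $j$.

Multiplication by $P$ is injective, since all these functions are analytic on the connected manifold $\mathfrak a\times B$. The chosen difference is therefore the codimension of $P\mathcal S_j$ in $\mathcal S_{j+d}$. Every $\sigma_\mu$ lies in $\mathcal S_{j+d}$, so the dimension bound follows.

Let $\mu\in\mathcal K(P)$ and $P(\lambda,\omega)=0$. By homogeneity and (7), $\mu$ is orthogonal to $e^{t\lambda\cdot\langle\cdot,\omega\rangle}$ for all real $t$. Real exponentials span a dense subspace of the continuous functions on any compact interval. Hence $\mu$ is orthogonal to $g(\lambda\cdot\langle\cdot,\omega\rangle)$ for every $g\in C(\mathbf R)$. □

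Divide $I$ into $L=(A'm)^n$ equal cubes, where the constant integer $A'$ makes their diameters at most $1/(2C_0m)$. In the interior of the $i$th cube place a rescaled translate $\psi_i$ of a fixed nonzero smooth bump $0\le\psi\le1$. Then $\int\psi_i\,dx=\gamma/L$ for a constant $\gamma>0$. Also $D\ge\kappa L$ for a constant $\kappa>0$.

Define $v:\mathcal T_m\to\mathbf R^L$ by the local averages $v(\mu)_i=\frac L\gamma\int\mu\psi_i\,dx$. Applying (8) on a cube where $|\mu|$ attains its maximum gives

$$\|\mu\|_\infty\le2\|v(\mu)\|_\infty.\tag{10}$$

In particular, $v$ is injective.

**Lemma 4.** *There is a family $\mathcal E$ of at most $C^L$ subspaces of $v(\mathcal T_m)$, each of dimension $D$, with the following property. For each nonzero $P\in\mathcal S_d^0$ there is $E\in\mathcal E$ such that every $z\in E$ with $\|z\|_\infty\le1$ is within $\ell^\infty$-distance $e^{-m}$ of $v(\mathcal K(P))$.*

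*Proof.* Regard $P$ as a point of $\mathbf R^\nu$, where $\nu\le Cm^{n-1}$ by (5). Consider the linear map

$$\mathcal T_m\oplus\mathcal S_j\to\mathcal S_{j+d},\qquad(\mu,S)\mapsto\sigma_\mu-PS.$$

In fixed bases its matrix has at most $CL$ rows and columns, and its entries are affine in $P$. The projection $(\mu,S)\mapsto\mu$ maps its kernel isomorphically onto $\mathcal K(P)$.

Sort the nonzero $P$ into at most $C^L$ classes according to the position of a nonzero minor of maximal size. On each class, Cramer's rule gives a basis of the kernel whose entries are polynomials in $P$ of degree at most $CL$. Apply $(\mu,S)\mapsto v(\mu)$ to the first $D$ basis vectors. This gives a polynomial $L\times D$ matrix $V(P)$ that has rank $D$ on the class and has its columns in $v(\mathcal K(P))$.

The orthogonal projection $\Pi(P)=V(V^TV)^{-1}V^T$ has entries $q_{il}(P)/q(P)\in[-1,1]$. Here $q=\det V^TV>0$ on the class, and $q$ and $q_{il}$ have degree at most $CL^2$. Consider the polynomials $q_{il}-tq$, where $t$ runs through a grid of $[-1,1]$ with mesh at most $e^{-m}/L$ and at most $CLe^m$ points. The number of their sign vectors is at most

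$$(CL^5e^m)^\nu\le e^{Cm^n}\le C^L.$$

If $P$ and $P'$ have the same class and the same sign vector, then the entries of $\Pi(P)-\Pi(P')$ are at most $e^{-m}/L$ in absolute value. For $z$ in the range of $\Pi(P')$, it follows that $\|\Pi(P)z-z\|_\infty\le e^{-m}\|z\|_\infty$. Choose one $P'$ for each class and sign vector that occurs, and let $\mathcal E$ consist of the ranges of the $\Pi(P')$. □

### A.6 A small-ball estimate

**Lemma 5.** *Let $E\subset\mathbf R^L$ be a subspace of dimension $D\ge1$, let $\ell$ be a linear functional on $E$, and let $y$ be uniform in $[-1,1]^L$. For $\eta>0$,*

$$\Pr\Big\{\max_{z\in E,\ \|z\|_\infty\le1}\big(\ell(z)+y\cdot z\big)\le\eta D\Big\}\le2^L(e\eta)^D.$$

*Proof.* Write $\ell(z)=y_0\cdot z$. By duality, the maximum equals the least value of $\|b\|_1$ over $b\in y_0+y+E^\perp$.

Take a minimizer with minimal support. The coordinate vectors in its support are independent modulo $E^\perp$. Otherwise we could move along a dependence, without increasing the norm, until a coordinate vanished. So the support lies in a set $\Lambda$ of $D$ indices whose coordinate vectors form a basis of $\mathbf R^L/E^\perp$.

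Fix such a set $\Lambda$. Exactly one $b\in y_0+y+E^\perp$ is supported in $\Lambda$. It equals $y|_\Lambda$ plus a vector that depends only on $y_0$ and the other coordinates of $y$. Conditionally on those coordinates, $b$ is uniform in a translate of $[-1,1]^D$. The $\ell^1$-ball of radius $\eta D$ has volume $(2\eta D)^D/D!$, so

$$\Pr\{\|b\|_1\le\eta D\}\le(\eta D)^D/D!\le(e\eta)^D.$$

There are at most $2^L$ choices of $\Lambda$. □

### A.7 Proof of Proposition 1

Write $dVol=w\,dx$, where $w$ is smooth and positive. For $y\in[-1,1]^L$, put $\varphi_y=w^{-1}\sum_iy_i\psi_i$. Its derivatives of order $l$ are bounded by $C_lm^l$, and

$$\int\varphi_y\,\mu\,dVol=\frac\gamma L\,y\cdot v(\mu)\qquad(\mu\in\mathcal T_m).\tag{11}$$

**One scale.** We claim that there are $c_1>0$ and $d_0$ such that the following holds for $d\ge d_0$, $m=Ad$ and any fixed continuous $f$ with $\|f\|_\infty\le1$. With probability at least $1-2^{-L}$, the function $\tilde f=f+m^{-s}\varphi_y$ satisfies

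$$\operatorname{dist}_1(\tilde f,\mathcal V(P))\ge c_1m^{-s}\quad\text{for all nonzero }P\in\mathcal S_d^0.\tag{12}$$

Since $D\ge\kappa L$ and $|\mathcal E|\le C^L$, we can choose $\eta>0$, independent of $d$, such that $|\mathcal E|\,2^L(e\eta)^D\le2^{-L}$. Apply Lemma 5 to each $E\in\mathcal E$, with

$$\ell(v(\mu))=\gamma^{-1}Lm^s\int f\mu\,dVol.$$

By (11), with probability at least $1-2^{-L}$, each $E\in\mathcal E$ contains a vector $v(\mu')$ such that

$$\|v(\mu')\|_\infty\le1,\qquad\int\tilde f\mu'\,dVol\ge\gamma\eta\kappa\,m^{-s}.$$

Given $P$, choose $E$ by Lemma 4 and take the corresponding $\mu'$. By (10), there is $\mu\in\mathcal K(P)$ with $\|\mu-\mu'\|_\infty\le2e^{-m}$ and $\|\mu\|_\infty\le4$. For every $F\in\mathcal V(P)$, Lemma 3 gives

$$4\|\tilde f-F\|_{L^1(U)}\ge\int\tilde f\mu\,dVol\ge\gamma\eta\kappa\,m^{-s}-Ce^{-m}.$$

This proves the claim when $d_0$ is large.

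If $d\le d'$, then $\mathcal V(P)\subset\mathcal V(\zeta_1^{d'-d}P)$. It therefore suffices to prove the proposition for the degrees $d=2^id_0$, $i\ge0$. Taking $f=0$ and using $\|m^{-s}\varphi_y\|_{C^s}\le C$ gives its first assertion.

**All scales.** Now let $s=a+\alpha$ with $0<\alpha<1$. Let $m_i$ and $L_i$ correspond to $d=2^id_0$. Choose independent uniform vectors $y^{(i)}\in[-1,1]^{L_i}$, and put

$$f^\circ=\sum_{i\ge0}m_i^{-s}\varphi_{y^{(i)}}.$$

After enlarging $d_0$, we may assume that the supremum norms of the terms always add up to at most 1. Condition on all the vectors except $y^{(i)}$ and apply the claim. It shows that $f^\circ$ fails (12) at scale $i$ with probability at most $2^{-L_i}$. Since $\sum_i2^{-L_i}<1$, some outcome satisfies (12) at every scale.

The series converges uniformly together with its derivatives up to order $a$. Between two points at distance $t$, a derivative of order $a$ changes by at most

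$$C\sum_im_i^{-\alpha}\min(1,m_it)\le Ct^\alpha.$$

Hence $\|f^\circ\|_{C^s}\le C$, and we take $f_*=f^\circ/C$. This proves Proposition 1 and completes the proof of Theorem 2. □

### A.8 Proof of Theorem 3

**Lower bound.** By (5), there is $d\le CN^{1/(n-1)}$ with $\dim\mathcal S_d^0>N$. Any $N$ pairs $(\lambda_i,\omega_i)$ are then zeros of some nonzero $P\in\mathcal S_d^0$. Thus $\mathcal M_N\subset\bigcup_P\mathcal V(P)$, and Proposition 1 applies.

**Upper bound.** Let $\|f\|_{C^s}\le1$ and $m>n$. It suffices to reach uniform error $Cm^{-s}$ with $Cm^{n-1}$ terms. Jackson's theorem gives a polynomial $F$ in normal coordinates, of degree at most $m$, with $|f-F|\le Cm^{-s}$ on $U$. It is bounded by $C^m$ on any fixed bounded subset of $\mathbf C^n$.

*Step 1: truncating the spectrum.* We use an Ehrenpreis cutoff $\chi$, obtained by convolving the indicator of $\frac32U$ with $2m$ copies of a standard mollifier of radius $R/(4m)$. It equals 1 on $U$ and is supported in $2U$. Its derivatives of order $l\le2m$ are bounded by $(Cm)^l$.

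By Leibniz's rule and Cauchy's estimates, the derivatives of $\chi F$ of order $l\le2m$ are bounded by $C^mm^l$. Its Taylor polynomial of order $2m$ at any point of $2U$ is therefore bounded by $C^m$ on the unit polydisc about that point. The coefficients of $\Delta$ are holomorphic and bounded on a fixed complex neighborhood of $2U$. Apply $\Delta$ to the Taylor polynomial $m$ times, each time using Cauchy's estimates and shrinking the polydisc by $c/m$. Each application costs a factor $Cm^2$, so $\|\Delta^m(\chi F)\|_\infty\le C^mm^{2m}$.

By (3), $\Delta$ acts on Fourier transforms as multiplication by $-(|\lambda|^2+|\beta|^2)$. Hence

$$|\widehat{\chi F}(\lambda,\omega)|\le C^m\min\{1,(m/|\lambda|)^{2m}\}.$$

For a large constant $A_1$, the region $|\lambda|>A_1m$ contributes at most $C^mA_1^{n-2m}\le e^{-m}$ to (4) on $U$. Up to this error, $F$ is an integral of waves $e^{\zeta\cdot\langle x,\omega\rangle}$ with $|\zeta|\le Cm$, against a complex measure of total variation at most $C^m$.

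*Step 2: discretizing the boundary.* Replace each wave by

$$W_\zeta(x,\omega)=\sum_{l\le J}\frac{(\zeta\cdot\langle x,\omega\rangle)^l}{l!}.$$

The error on $U$ is at most $e^{Cm-J}$. Cover $B$ by finitely many closed cubes, each lying inside an analytic chart. For $x\in U$, the function $W_\zeta(x,\cdot)$ is holomorphic and bounded by $e^{Cm}$ on a fixed complex neighborhood of each cube.

Chebyshev interpolation approximates $W_\zeta(x,\omega)$ within $e^{Cm-cJ}$ by a linear combination of the functions $W_\zeta(x,\omega_i)$. There are at most $CJ^{n-r}$ nodes $\omega_i$ in total, and the coefficients do not depend on $x$. Take $J=A_2m$ for a large constant integer $A_2$, integrate, and take real parts. We obtain real polynomials $g_i$ on $\mathfrak a$, of degree at most $J$, with

$$\Big|F(x)-\sum_ig_i(\langle x,\omega_i\rangle)\Big|\le Ce^{-m}\qquad(x\in U).$$

*Step 3: passing to scalar neurons.* Powers of linear forms span the homogeneous polynomials of degree $J$ on $\mathfrak a$. Choose $\binom{J+r-1}{r-1}$ vectors $\lambda_l$ such that the powers $(\lambda_l\cdot H)^J$ form a basis. Differentiation shows that their lower powers span the homogeneous polynomials of each lower degree. Each $g_i$ is therefore a sum of at most $CJ^{r-1}$ univariate polynomials in the forms $\lambda_l\cdot H$. The total number of terms is at most $CJ^{n-1}\le Cm^{n-1}$.

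**One activation.** List the univariate polynomials with rational coefficients as $u_1,u_2,\dots$. For sufficiently small $\epsilon_l>0$, there is a smooth sigmoidal function $\rho_*$ with

$$\rho_*(t+4l)=1+\epsilon_lu_l(t)\qquad(|t|\le1,\ l\ge1).$$

In a term $g(\lambda\cdot\langle x,\omega\rangle)$, rescale $g$ and $\lambda$ so that the argument lies in $[-1,1]$ on $U$. By Weierstrass's theorem, this term is a uniform limit of functions $\epsilon_l^{-1}\big(\rho_*(\lambda\cdot\langle x,\omega\rangle+4l)-1\big)$. One further neuron with $\lambda=0$ absorbs all the constants. Thus networks with $N+1$ neurons and activation $\rho_*$ approximate every member of $\mathcal M_N$ arbitrarily well on $U$. □

### A.9 Proof of Proposition 2

Use the hyperboloid model $x_0^2-|x'|^2=1$, $x_0>0$. In this model $e^{-\langle x,\omega\rangle}=x_0-x'\cdot\omega$ and $U=\{|x'|\le\sinh R\}$.

Since $ds^2=|dx'|^2-dx_0^2\le|dx'|^2$, a hyperbolically 1-Lipschitz function is 1-Lipschitz in $x'$. For any positive integer $d\le d(\Omega)$, Jackson's theorem, rescaled from the unit ball, approximates it within $C_n\sinh(R)/d$ by a polynomial in $x'$ of degree at most $d-1$. The polynomials in $(x_0,x')$ of degree at most $d-1$ satisfy the hypothesis of Lemma 1 with $j=d-1$. This proves the upper bound.

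Let $\Omega_d=\{\omega:\operatorname{Im}(\omega_1+i\omega_2)^d=0\}$. Each nondegenerate circle in $S^{n-1}$ on which $\omega_3,\dots,\omega_n$ are constant contains $2d$ points of $\Omega_d$. A polynomial of degree less than $d$ that vanishes on $\Omega_d$ therefore vanishes on the sphere. Hence $d(\Omega_d)=d$.

For $j\in\mathbf Z/2d$, put $\theta_j=(j+\frac12)\pi/d$, and let $z_j\in U$ be the point with

$$x'=\sinh(R)\,(\cos\theta_j,\sin\theta_j,0,\dots,0).$$

Each $\omega\in\Omega_d$ satisfies $\omega_1+i\omega_2=te^{i\pi l/d}$ for some $t\ge0$ and some integer $l$. The involution $j\mapsto2l-1-j$ preserves $\langle z_j,\omega\rangle$ and reverses the parity of $j$. Therefore

$$\sum_j(-1)^jF(z_j)=0\qquad\text{for all }F\in\mathcal N_\rho(\Omega_d).$$

The points $z_j$ have mutual distances at least $2\delta$, where $\sinh\delta=\sinh(R)\sin\frac{\pi}{2d}\ge\sinh(R)/d$. The values $f(z_j)=(-1)^j\delta$ thus extend to a 1-Lipschitz function on $U$. The identity above forces $\max_j|f(z_j)-F(z_j)|\ge\delta$ for every $F\in\mathcal N_\rho(\Omega_d)$. □
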